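\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\qedstar}{\hfill $\star$}
\newcommand{\qed}{\hfill $\square$}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bD}{{\boldsymbol{\Delta}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}

\title{\LARGE \bf Learning by Compression: \\ A Random Sample Size \\ Makes Risk Estimates Exact}
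\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For preferent compression schemes, the risk can be upper bounded from the training set with a margin of order $1/\sqrt N$. These bounds still fall short of what a test set delivers. Their constants are larger, they do not hold conditionally on the learned hypothesis, and the companion lower bounds need non-degeneracy assumptions. We show that all three limitations can be removed by drawing the number of training examples at random. For every permutation-invariant algorithm and every distribution, we place the training set on a chain of nested samples and prove that its position on the chain follows an explicit law whose only unknown is the risk. This gives two-sided confidence intervals with \emph{exact} coverage, \emph{conditionally on the hypothesis}. For algorithms that do not react to examples they already handle correctly, degenerate or not, the length of the interval is controlled by the true error of the leave-one-out estimate. In the non-degenerate case it is asymptotically the length given by an independent test set of $N$ examples, although only $o(N)$ examples are withheld. For every preferent compression scheme, the Clopper--Pearson upper bound becomes valid up to an additive $o(1/\sqrt N)$.
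\end{abstract}

\section{Introduction}

The number of times that a fixed event of probability $p$ occurs in $m$ independent trials has distribution function
$$
B(k;m,p)=\sum_{i=0}^k\binom mi p^i(1-p)^{m-i}.
$$
After $k$ occurrences have been observed, inverting this function gives the Clopper--Pearson bound \cite{CP},
\begin{equation}\label{cp}
\bar p(k,m,\delta)=\max\{p\in[0,1]:\ B(k;m,p)\ge\delta\},
\end{equation}
which is valid with confidence $1-\delta$. For $\delta<1/2$, its margin above $k/m$ is at most $(\beps+o(1))/\sqrt m$, where $\beps=\frac12\Phi^{-1}(1-\delta)$ and $\Phi$ is the standard normal distribution function (Appendix~\ref{app:binomial}). The same reasoning applies to a learned hypothesis evaluated on a test set. It yields lower bounds as well as upper bounds, and it holds conditionally on the hypothesis. The user can therefore inspect a design, decide whether to keep it, and still trust its certificate.

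Compression schemes \cite{LW} allow one to certify a hypothesis with the data that produced it. The theory is sharpest under \emph{stability} \cite{BHMZ,HK}, also called \emph{preference} \cite{CG23}. Here the relevant statistic is the \emph{complexity} $\bk$, the number of training examples that are retained by the compression or for which the hypothesis is inappropriate.

Our starting point is the paper \cite{GC26} by Garatti and Campi. It proves that, with $N$ examples, the risk is at most $\bk/N+O(1/\sqrt N)$ at any fixed confidence, which is the rate of a test set. We ask whether the rest of the test-set guarantee can be had too. For a fixed sample size there are three obstacles.
\begin{itemize}
\item[(a)] The constant $\beps$ is invalid (Appendix~\ref{app:necessary}), and the bound of \cite{CG23} is already attained by some schemes \cite{PT}. See \cite{FL} for further sharp bounds at the observed complexity. Exact laws are known under additional structure \cite{CG08,Cal}.
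\item[(b)] No informative distribution-free bound holds conditionally on the complexity \cite{GC23}.
\item[(c)] The lower bounds of \cite{GC22,CG23} require non-degeneracy conditions on the unknown distribution, and can fail in the presence of a single atom \cite{CG23}.
\end{itemize}

We get past these obstacles by training on a random number $\bM$ of the available examples. Our main result, Theorem~\ref{th:law}, gives the conditional law of $\bM$ with no structural assumption on the algorithm. Three consequences follow. The bound \eqref{cp} extends to all preferent compression schemes, conditionally on the hypothesis and its complexity (Theorem~\ref{th:cp}). Every algorithm admits a two-sided interval with exact conditional coverage (Theorem~\ref{th:exact}). Finally, for the algorithms of the scenario approach, this interval is short whenever the leave-one-out estimate is accurate, and the user need not know whether this is so (Theorem~\ref{th:length}).

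Several ingredients have a history. Conditional inference with auxiliary randomization is used in selective inference \cite{FST,TT}, and hiding the observed data at a random position of a chain is the idea of the serial test in \cite{BC}. Greedy deletion of examples comes from \cite{CGR}. Comparing different sample sizes by counting deletions underlies the sampling lemma \cite{GW} and the elementary proof in \cite{Berger}. To our knowledge, the exact law in Theorem~\ref{th:law} and its consequences are new.

Section~\ref{sec:setting} recalls the setting. Section~\ref{sec:results} states the results and discusses their scope, and Section~\ref{sec:proofs} contains the proofs.

\section{Compression schemes and risk evaluation}\label{sec:setting}

\subsection{Notation}

The examples $\bz_1,\bz_2,\ldots$ are i.i.d.\ with law $P$, and the first $N$ of them are available. For a finite multiset $U$, we write $U+z$ and $U-z$ for the addition and the removal of one copy of $z$. Elements of a multiset are always counted with multiplicity.

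An algorithm $\algo$ maps finite multisets to hypotheses.\footnote{Examples and hypotheses belong to standard Borel spaces, and all maps are measurable. A randomized algorithm is covered by conditioning on its seed.} A loss $\ell(h,z)\in\{0,1\}$ is given. If $\ell(h,z)=0$, we say that $z$ is \emph{appropriate} for $h$. The \emph{risk} of $h$ is $\risk(h)=P\{z:\ell(h,z)=1\}$. We denote by $P_h$ the law $P$ conditioned on appropriateness for $h$, and set $P_h=P$ if $\risk(h)=1$.

\subsection{Preference, confirmation and known bounds}

A compression function $\co$ selects a sub-multiset $\co(U)\subseteq U$. We use preference in the form given in \cite[Lemma~3]{CG23}.

\begin{property}[preference]\label{pref}
If $\co(U)\subseteq U'\subseteq U$, then $\co(U')=\co(U)$. \qedstar
\end{property}

An algorithm is \emph{based on preferent compression} if $\algo(U)$ is a function of $\co(U)$ for such a $\co$. Its \emph{extended compression} $\tilde\co(U)$ consists of $\co(U)$ and the remaining elements of $U$ that are inappropriate for $\algo(U)$. The complexity is $|\tilde\co(U)|$. The following result of \cite{GC26} is our benchmark; it is not used in the proofs.

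\begin{theorem}\label{th:source}
Let $\algo$ be based on preferent compression, and let $\bk$ be the complexity of $\bz_1,\ldots,\bz_N$. For any $\delta\in(0,1)$,
$$
\Pr\left\{\risk(\algo(\bz_1,\ldots,\bz_N))\le\frac{\bk}{N}+\frac{\max\{1,2\ln(1/\delta)\}}{\sqrt N}\right\}\ge1-\delta .
$$
\qedstar
\end{theorem}

The next property is standard in the scenario approach (see, e.g., \cite[Assumption~1]{Berger}). We need it only to bound the length of our intervals.

\begin{property}[confirmation]\label{conf}
For every $n\ge0$, with probability one, if $\bz_{n+1}$ is appropriate for $\algo(\bz_1,\ldots,\bz_n)$, then $\algo(\bz_1,\ldots,\bz_{n+1})=\algo(\bz_1,\ldots,\bz_n)$. \qedstar
\end{property}

A compression function can itself be viewed as an algorithm, with loss $\ell(V,z)=1$ if and only if $\co(V+z)\ne V$. Its risk is then the \emph{probability of change of compression} of \cite{CG23}. That paper calls $\co$ \emph{non-associative} if, almost surely, examples that leave the compression unchanged when added singly also do so when added together. Preference and non-associativity imply Property~\ref{conf} for this loss. Indeed, if $V=\co(U)$, then by preference $\co(V)=V$ and no single element of $U\setminus V$ changes $V$. If $z$ does not change $V$ either, non-associativity gives $\co(U+z)=V$.

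\section{New exact results}\label{sec:results}

\subsection{The conditional law of the sample size}

Let $\bM$ be independent of the data, with $\Pr\{\bM=m\}=\pi_m$ for $m=0,\ldots,N$. The hypothesis and its risk are
$$
\bh=\algo(\bz_1,\ldots,\bz_\bM),\qquad \bR=\risk(\bh).
$$

\begin{definition}[redundant example]
An element $z$ of $U$ is \emph{redundant} in $U$ if it is appropriate for $\algo(U)$ and $\algo(U-z)=\algo(U)$. The number of elements of $U$ that are not redundant is denoted by $s(U)$. \qedstar
\end{definition}

Starting from the training multiset $U_\bM$, we build nested multisets $U_j$ of cardinality $j$.
\begin{itemize}
\item[] \emph{Descent.} While $U_j$ has redundant elements, choose one of them uniformly at random, call it $u_j$, and put $U_{j-1}=U_j-u_j$. Let $b\le\bM$ be the level at which this stops.
\item[] \emph{Ascent.} For $j>\bM$, put $U_j=U_{j-1}+u_j$, where the $u_j$ are fresh independent draws from $P_\bh$.
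\end{itemize}
The \emph{chain} is $\bC=(b,U_b,u_{b+1},u_{b+2},\ldots)$. It determines $\bh=\algo(U_b)$, but it does not record which of the $U_j$ was the training set. Write $s_j=s(U_j)$ and define
\begin{equation}\label{cm}
c_m=\prod_{j=b+1}^m\frac{j}{j-s_j}
\end{equation}
if $m\ge b$ and $u_j$ is redundant in $U_j$ for all $b<j\le m$. Otherwise, put $c_m=0$.

\begin{theorem}\label{th:law}
For every algorithm, every loss, every $P$ and every $\pi$, it holds almost surely that
\begin{equation}\label{law}
\Pr\{\bM=m\mid\bC\}=\frac{\pi_m\,c_m\,(1-\bR)^{m-b}}{\sum_{j=b}^N\pi_j\,c_j\,(1-\bR)^{j-b}},\qquad b\le m\le N,
\end{equation}
with the convention $0^0=1$. \qedstar
\end{theorem}
{\bf Proof.} See Section~\ref{pf:law}. \qed\\

The coefficients $c_m$ are computed by running the algorithm, and $\pi$ is chosen by the user. Thus $P$ enters \eqref{law} only through $\bR$. Evaluating the risk has become inference in a one-parameter exponential family, with $\bM$ as the observation.

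\subsection{The Clopper--Pearson bound for preferent compression}

Under preference, an upper bound is available without constructing the chain.

\begin{theorem}\label{th:cp}
Let $\algo$ be based on preferent compression, and put $\bV=\tilde\co(\bz_1,\ldots,\bz_\bM)$ and $\bk=|\bV|$. Suppose that $\gamma\in[0,1)$ and $(1-\gamma)\pi_m\le\pi_{m-1}$ for $m=1,\ldots,N$. Then, for any $\delta\in(0,1)$, almost surely,
\begin{equation}\label{cpcond}
\Pr\left\{\bR\le\gamma+(1-\gamma)\,\bar p(\bk,\bM,\delta)\ \middle|\ \bV\right\}\ge1-\delta .
\end{equation}
\qedstar
\end{theorem}
{\bf Proof.} See Section~\ref{pf:cp}. \qed\\

The multiset $\bV$ determines $\bh$ and $\bk$. Hence the confidence in \eqref{cpcond} is preserved if a design is accepted only when its cost or its complexity is satisfactory, however rarely this happens.

The natural choice is $\pi_m\propto(1-\gamma)^{N-m}$, which withholds a truncated geometric number of examples, fewer than $1/\gamma$ on average. Take $\gamma\sqrt N\to0$ and $\gamma N\to\infty$, for instance $\gamma=N^{-3/4}$. Then $\bM/N\to1$ in probability. By Appendix~\ref{app:binomial}, for $\delta<1/2$ and any $\epsilon>0$,
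\begin{equation}\label{const}
\Pr\left\{\bR\le\frac{\bk}{\bM}+\frac{\beps+\epsilon}{\sqrt{\bM}}\right\}\ge1-\delta-o(1),
\end{equation}
uniformly over all schemes and distributions. This is the margin of a fixed event, constant included. It cannot be reduced, because a fixed event is a special case. At $\delta=0.05$ we have $\beps\approx0.82$, while the constant in Theorem~\ref{th:source} is about $5.99$.

The scale of the randomization is also the right one. Appendix~\ref{app:necessary} shows that \eqref{const} can hold for all schemes only if $(N-\bM)/\sqrt N\to\infty$ in probability.

\subsection{Two-sided intervals without non-degeneracy}\label{sec:intervals}

To use \eqref{law} in full, part of the ascent must be observed. Fix $\delta\in(0,1)$ and an integer $1\le r\le N/10$, and let $m_0=N-5r$ and $m_1=N-4r$. The last $4r$ examples form the \emph{reserve}.
\begin{enumerate}
\item Draw $\bM$ uniformly from $\{m_0,\ldots,m_1\}$ and, independently, $\bxi$ uniformly from $[0,1]$. Train on the first $\bM$ examples.
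\item If fewer than $r$ examples of the reserve are appropriate for $\bh$, set $F(p)=\bxi$ for all $p$ and go to step 4.
\item Run the descent. Run the ascent up to level $m_1$, using the appropriate examples of the reserve in their order. For $p<1$, set
\begin{equation}\label{F}
F(p)=\frac{\bxi\,c_\bM(1-p)^{\bM}+\sum_{m=\bM+1}^{m_1}c_m(1-p)^m}{\sum_{m=m_0}^{m_1}c_m(1-p)^m},
\end{equation}
and define $F(1)$ by continuity.
\item Return $\bI=\{p\in[0,1]:\ \delta/2\le F(p)\le1-\delta/2\}$.
\end{enumerate}
Common factors cancel in \eqref{F}, so the descent can be stopped at level $m_0$. The procedure calls $\algo$ at most $(r+1)(N+1)$ times.

\begin{theorem}\label{th:exact}
For every algorithm, every loss and every $P$, the set $\bI$ is a (possibly empty) interval, and $F(\bR)$ is uniform on $[0,1]$ conditionally on $\bh$. In particular, almost surely,
$$
\Pr\{\bR\in\bI\mid\bh\}=1-\delta .
$$
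\qedstar
\end{theorem}
{\bf Proof.} See Section~\ref{pf:exact}. \qed\\

Exact coverage is useful only if the interval is short, and this cannot be expected of all algorithms. If every addition or deletion changes the output, then $F\equiv\bxi$. We therefore turn to algorithms with Property~\ref{conf}. For these, $z$ is redundant in $U$ exactly when it is appropriate for $\algo(U-z)$, so $s_\bM/\bM$ is the leave-one-out estimate of the risk. Let
$$
\err=\E\left|\bR-\frac{s_\bM}{\bM}\right|,\qquad \bD=s_\bM-s_{\bM+1},
$$
with $\bD=0$ if $\bR=1$. The first quantity is the true error of that estimate, which the user does not know. The second measures degeneracy: it counts the training examples that become redundant when one appropriate example is added.

\begin{theorem}\label{th:length}
Assume Property~\ref{conf}.
\begin{itemize}
\item[(i)] For any $\eta\in(0,1/5)$, with probability at least $1-5\eta-e^{-r/2}$, either $\bR>1/2$ or every $p\in\bI$ satisfies
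$$
|p-\bR|\le\frac{2}{\eta^2}\ln\left(\frac{2}{\eta\delta}\right)\left(2\err+\frac1r\right).
$$
\item[(ii)] It holds that $\bD\ge0$ almost surely, and
$$
\err\le3\sqrt{\frac{1+\E[\bD]}{N}}+\frac3r .
$$
\item[(iii)] Assume also that, almost surely and at every sample size, adding an appropriate example does not change $s$. Let $r/\sqrt N\to\infty$ and $r/N\to0$. Put $x=s_\bM/\bM$ and $\omega=\Phi^{-1}(1-\delta/2)\sqrt{x(1-x)}$. For any $\epsilon>0$, with probability tending to one uniformly over all such algorithms and distributions, either $\bR>1/2$ or
$$
\left\{p\in[0,1]:|p-x|\le\frac{\omega-\epsilon}{\sqrt N}\right\}\subseteq\bI\subseteq\left\{p:|p-x|\le\frac{\omega+\epsilon}{\sqrt N}\right\}.
$$
\end{itemize}
\qedstar
\end{theorem}
{\bf Proof.} See Section~\ref{pf:length}. \qed

\subsection{From non-degenerate to degenerate problems}

We illustrate Theorem~\ref{th:length} in three situations. Statements on length refer to the event $\bR\le1/2$.

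\medskip\noindent
\textbf{Case 1: preference, non-associativity and no atoms.}
These are the assumptions under which \cite{CG23} bounds the probability of change of compression from both sides, with margins $O(\sqrt{\ln N/N})$. Here $s(U)=|\co(U)|$ almost surely, so part (iii) applies. The interval is asymptotically the usual binomial interval from an independent test set of $N$ examples. \qedstar

\medskip\noindent
\textbf{Case 2: arbitrary distributions.}
Keep preference and non-associativity, allow atoms, and suppose that $\co$ retains at most one copy of each example. Then $s(U)$ counts the elements of $\co(U)$ that occur exactly once in $U$, so $\bD\le1$. With $r=\lceil\sqrt N\rceil$, parts (i) and (ii) give length $O(1/\sqrt N)$ in probability. Using the same $5r$ examples as a test set would give only $O(N^{-1/4})$.

This case covers the probability mass outside the convex hull of the sample, for every distribution and with constants independent of the dimension. It also covers the missing mass of a discrete distribution, where $\co$ keeps one copy of each observed value. There $s_\bM/\bM$ is the Good--Turing estimator, whose concentration was studied in \cite{MS}. \qedstar

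\medskip\noindent
\textbf{Case 3: degenerate optimization problems.}
Let $\algo$ return the optimizer of a program with one constraint for each example, ties being broken by a fixed order. The program may be non-convex, and its constraints may be relaxed at a fixed penalty, as in support vector machines. Let the loss indicate constraint violation. Adding a satisfied constraint does not move the optimizer, so Property~\ref{conf} holds, and the coverage is exact however degenerate the problem is. We do not claim a universal rate here. Part (i) says that the interval achieves whatever rate the leave-one-out estimate has, up to the term $1/r$. \qedstar

\medskip
In all these results, the certified hypothesis is the one trained on $\bM$ examples, and $\bM$ is drawn only once. The guarantees are conditional on the hypothesis, but not on $\bM$ as well.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:law}}\label{pf:law}

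Fix $0\le b\le m\le N$ and condition on $\bM=m$. A descent that stops at level $b$ is described by an ordered list $(i_m,\ldots,i_{b+1})$ of distinct indices in $\{1,\ldots,m\}$. For a given list, put $u_j=\bz_{i_j}$, let $U_b$ be the multiset of the other $b$ examples, and let $U_j=U_{j-1}+u_j$. Given the data, the descent follows this list and then stops with probability
\begin{equation}\label{path}
\mathbf 1\{s(U_b)=b\}\prod_{j=b+1}^m\frac{\mathbf 1\{u_j\text{ is redundant in }U_j\}}{j-s(U_j)},
\end{equation}
where a factor with zero numerator is zero.

There are $m!/b!$ lists. For each of them, the $b$ elements of $U_b$ and $u_{b+1},\ldots,u_m$ are i.i.d.\ with law $P$. Hence all lists contribute equally to the law of the chain. Multiplying \eqref{path} by $m!/b!=\prod_{j=b+1}^m j$ gives $\mathbf 1\{s(U_b)=b\}\,c_m$.

Put $h=\algo(U_b)$. If $c_m\ne0$, then $\algo(U_j)=h$ and $u_j$ is appropriate for $h$ for all $b<j\le m$. The restriction of $P$ to the examples appropriate for $h$ is $(1-\risk(h))P_h$. We can therefore integrate $u_{b+1},\ldots,u_m$ against $P_h$ instead of $P$, at the price of a factor $(1-\risk(h))^{m-b}$. The later $u_j$ have law $P_h$ by construction. Thus, for any measurable $f\ge0$,
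\begin{equation}\label{density}
\E\big[\mathbf 1\{\bM=m\}f(\bC)\big]=\int_{\{b\le m\}}\pi_m\,c_m\,(1-\risk(h))^{m-b}f\,\mathrm d\mu .
\end{equation}
Here $\mu$ is the sum, over $b=0,\ldots,N$, of the following finite measures on chains. The multiset $U_b$ is drawn from $P^b$ restricted to $\{s(U_b)=b\}$, and then $u_{b+1},u_{b+2},\ldots$ are i.i.d.\ with law $P_{\algo(U_b)}$.

The measure $\mu$ does not depend on $m$. So \eqref{density} exhibits a joint density of $(\bM,\bC)$, and normalizing it in $m$ gives \eqref{law}. \qed

\subsection{Proof of Theorem~\ref{th:cp}}\label{pf:cp}

By preference, $\algo(\tilde\co(U))=\algo(U)$. Apply Theorem~\ref{th:law} to the algorithm $U\mapsto\tilde\co(U)$, with loss $\ell(\algo(V),z)$ for the output $V$. Its risk is $\bR$.

Every element of $U\setminus\tilde\co(U)$ is appropriate. Removing it changes neither the compression, nor the hypothesis, nor the inappropriate examples, so it is redundant. Hence the descent stops exactly at $U_b=\bV$. Condition on the chain and write $k=b=|\bV|$. Whenever $c_m\neq0$ we have $\tilde\co(U_m)=\bV$, and so $s_m\le k$. Therefore
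$$
c_m\le c_{m-1}\,\frac m{m-k},\qquad m>k .
$$

If $\bR\le\gamma$, the bound in \eqref{cpcond} holds trivially. If $\bR=1$, then \eqref{law} gives $\bM=k$, and the bound holds because $\bar p(k,k,\delta)=1$. Otherwise, let $p=(\bR-\gamma)/(1-\gamma)\in(0,1)$, so that $1-\bR=(1-\gamma)(1-p)$. By the assumption on $\pi$, the probabilities $w_m=\Pr\{\bM=m\mid\bC\}$ satisfy
$$
w_m\le w_{m-1}\,(1-p)\,\frac m{m-k},\qquad m>k .
$$
The negative binomial probabilities $t_m=\binom mk p^{k+1}(1-p)^{m-k}$, $m\ge k$, satisfy this relation with equality. Thus $w_m/t_m$ is non-increasing. Since both sequences sum to one,
$$
\sum_{j\ge m}w_j\le\sum_{j\ge m}t_j=B(k;m,p),\qquad m\ge k.
$$
The equality holds because $t_j$ is the probability that success number $k+1$ in Bernoulli trials occurs at trial $j+1$.

Let $m^*$ be the least $m\ge k$ with $B(k;m,p)<\delta$. If the bound in \eqref{cpcond} fails, then $p>\bar p(k,\bM,\delta)$, so $\bM\ge m^*$. This event has conditional probability at most $B(k;m^*,p)<\delta$. Since $\bV$ is a function of $\bC$, \eqref{cpcond} follows. \qed

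\subsection{Proof of Theorem~\ref{th:exact}}\label{pf:exact}

Let $Q_p$ be the law on $\{m_0,\ldots,m_1\}$ proportional to $c_m(1-p)^m$. In step 3,
$$
F(p)=\bxi\,Q_p\{m\ge\bM\}+(1-\bxi)\,Q_p\{m>\bM\}.
$$
Increasing $p$ multiplies the weights by a decreasing function of $m$, so neither tail increases. Hence $F$ is non-increasing and $\bI$ is an interval. The same is trivially true in step 2.

When $\bR<1$, realize the infinite ascent by listing the appropriate examples in $\bz_{m_1+1},\bz_{m_1+2},\ldots$, where the examples beyond $\bz_N$ serve only for the analysis. Condition on $\bM$, the training set and the descent. The listed examples are then i.i.d.\ with law $P_\bh$, and they are independent of the positions at which they occur.

Let $G$ be the event that the reserve has at least $r$ appropriate examples. It depends only on these positions, so $\Pr\{G\mid\bM,\bC\}$ is a function of $\bR$ alone. This is also true when $\bR=1$, where the probability is zero. Thus $G$ and $\bM$ are conditionally independent given $\bC$.

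On $G$, step 3 uses the actual chain up to level $m_1$, because $m_1-\bM\le r$. By Theorem~\ref{th:law}, the law of $\bM$ given $\bC$ and $G$ is $Q_\bR$. Given also $\bM=m$, the variable $F(\bR)$ is uniform on $[Q_\bR\{j>m\},\,Q_\bR\{j\ge m\}]$. These intervals have lengths $Q_\bR\{m\}$ and tile $[0,1]$. So $F(\bR)$ is uniform given $\bC$ and $G$. Outside $G$, $F(\bR)=\bxi$ is uniform as well. Since $\bh$ is a function of $\bC$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:length}}\label{pf:length}

With probability one, Property~\ref{conf} holds for all finite sub-collections of $\bz_1,\bz_2,\ldots$ simultaneously. Condition on the chain constructed in Section~\ref{pf:exact}, and put $w_m=\Pr\{\bM=m\mid\bC\}$. If $\bR=1$, then $\bM=b$ and $s_\bM/\bM=1$, so this case does not contribute to $\err$. Assume $\bR<1$.

By Property~\ref{conf}, each $u_j$ is redundant in $U_j$, so \eqref{cm} applies to all $m\ge b$. Moreover, if $z$ is redundant in $U_j$, then $\algo(U_j-z+u_{j+1})=\bh$, so $z$ is redundant in $U_{j+1}$. Hence $s_j$ is non-increasing, and $\bD\ge0$.

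Put $g_m=s_m/m-\bR$ for $m\ge b$, and $g_m=1-\bR$ for $m<b$. Then
\begin{equation}\label{score}
w_m\,g_m=(1-\bR)(w_m-w_{m-1}),\qquad m_0<m\le m_1 .
\end{equation}
For $m>b$, this rewrites the relation $w_m(1-s_m/m)=(1-\bR)w_{m-1}$ given by \eqref{law}. For $m=b$, it follows from $s_b=b$ and $w_{b-1}=0$. For $m<b$, both sides vanish.

\medskip\noindent
\emph{Part (i).} Let $w^*=\max_m w_m$. Some $w_m$ with $m_0\le m\le m_1$ is at most $1/r$, so \eqref{score} gives
$$
\E\big[\,|g_\bM|\mid\bC\,\big]\ge(1-\bR)\sum_{m=m_0+1}^{m_1}|w_m-w_{m-1}|\ge(1-\bR)\left(w^*-\frac1r\right).
$$
Hence $\E[w^*\mathbf 1\{\bR\le1/2\}]\le2\err+1/r$. We discard three events:
\begin{itemize}
\item $\bR\le1/2$ and $w^*>(2\err+1/r)/\eta$, of probability at most $\eta$ by Markov's inequality;
\item $\bR\le1/2$ and $G$ fails, of probability at most $e^{-r/2}$ by Hoeffding's inequality;
\item $F(\bR)\notin[2\eta,1-2\eta]$, of probability $4\eta$ by Theorem~\ref{th:exact}.
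\end{itemize}
Suppose that none of them occurs and that $\bR\le1/2$. With $\Lambda=\ln(2/(\eta\delta))>1$, it suffices to show that $|p-\bR|\le2\Lambda w^*/\eta$ for all $p\in\bI$.

This is trivial if $w^*>\eta$. Otherwise, let $t=\lfloor\eta/w^*\rfloor\ge\eta/(2w^*)$. Both $Q_\bR\{m\le\bM\}$ and $Q_\bR\{m\ge\bM\}$ are at least $2\eta$, and any $t$ levels have total mass at most $\eta$. Therefore
$$
Q_\bR\{m\le\bM-t\}\ge\eta,\qquad Q_\bR\{m\ge\bM+t\}\ge\eta .
$$
The law $Q_p$ is proportional to $w_m\kappa^m$, where $\kappa=(1-p)/(1-\bR)$. It follows that
$$
F(p)\le\frac{\kappa^{t}}{\eta}\quad\text{if }p>\bR,\qquad 1-F(p)\le\frac{\kappa^{-t}}{\eta}\quad\text{if }p<\bR .
$$
For $p\in\bI$, the left-hand sides are at least $\delta/2$, so $|\ln\kappa|\le\Lambda/t$. Since $|p-\bR|\le|\ln\kappa|$, part (i) is proved.

\medskip\noindent
\emph{Part (ii).} For $\tau>0$, let $\psi_m=\max\{-1,\min\{1,g_m/\tau\}\}$, so that $|g_m|\le\tau+g_m\psi_m$. Use $|g_{m_0}|\le1$ at the lowest level, and \eqref{score} followed by summation by parts at the others. This gives
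\begin{align*}
\E\big[\,|g_\bM|\mid\bC\,\big]
&\le w_{m_0}+\tau+(1-\bR)\sum_{m=m_0+1}^{m_1}(w_m-w_{m-1})\psi_m\\
&\le 2w_{m_0}+w_{m_1}+\tau+\sum_{m=m_0+1}^{m_1-1}w_m\,|\psi_m-\psi_{m+1}| .
\end{align*}
If $w_m>0$, then $m\ge b$ and $m\ge N/2$, so
$$
0\le g_m-g_{m+1}=\frac{s_m}{m(m+1)}+\frac{s_m-s_{m+1}}{m+1}\le\frac{2(1+s_m-s_{m+1})}{N}.
$$
Also, $|\psi_m-\psi_{m+1}|\le|g_m-g_{m+1}|/\tau$ and $\E[w_m]=1/(r+1)$. Taking expectations,
$$
\err\le\frac3r+\tau+\frac{2(1+\E[\bD])}{N\tau}.
$$
The choice $\tau=\sqrt{2(1+\E[\bD])/N}$ proves part (ii).

\medskip\noindent
\emph{Part (iii).} Now $s_j=b$ for all $j\ge b$, so $c_m=\binom mb$ and $x=b/\bM$. By part (ii), $\err\to0$. Outside an event whose probability tends to zero uniformly, $\bR\le1/2$ therefore implies three facts: $G$ holds, $x\le3/4$, and $\bM$ is at distance at least $(r\sqrt N)^{1/2}$ from both $m_0$ and $m_1$. This distance is of larger order than $\sqrt N$.

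The rest of the argument is deterministic. If the inclusions failed along a sequence of such outcomes, we could pass to a subsequence on which $x\to x_0\in[0,3/4]$. Fix $y\in\mathbb R$ and let $p=x+y/\sqrt N$, whenever this belongs to $[0,1)$. Consider
$$
L(t)=\ln\frac{Q_p\{\bM+t\}}{Q_p\{\bM\}},\qquad L(t)-L(t-1)=\ln\frac{1-p}{1-b/(\bM+t)} .
$$
The increments are non-increasing, so $L$ is concave. At $t=v\sqrt N$ they equal
$$
-\frac{y+x_0v+o(1)}{(1-x_0)\sqrt N},
$$
uniformly for bounded $v$. Summing, we obtain locally uniformly
$$
L(\lfloor v\sqrt N\rfloor)\longrightarrow-\frac{yv+x_0v^2/2}{1-x_0}.
$$

If $x_0>0$, concavity bounds both tails of $e^{L(\lfloor v\sqrt N\rfloor)}$ by a fixed decaying exponential in $|v|$. By dominated convergence,
$$
F(p)\longrightarrow1-\Phi\left(\frac{y}{\sqrt{x_0(1-x_0)}}\right).
$$
If $x_0=0$ and $y>0$, the same bound gives $\sum_{t\ge0}e^{L(t)}=O(\sqrt N)$, whereas $N^{-1/2}\sum_{t<0}e^{L(t)}\to\infty$. Thus $F(p)\to0$. Symmetrically, $F(p)\to1$ if $x_0=0$ and $y<0$.

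In either case, the monotonicity of $F$ gives both inclusions for all large $N$ in the subsequence. This contradiction concludes the proof. \qed

\begin{remark}[On the origin of Theorem~\ref{th:law}]
The proof of Theorem~\ref{th:source} in \cite{GC26} places a single dual multiplier at $\bar m=N-\lfloor\sqrt N\rfloor$. It excludes a risk level $\alpha$ when
$$
\binom Nk(1-\alpha)^{N-k}\le\delta\binom{\bar m}k(1-\alpha)^{\bar m-k}.
$$
This can be read as a likelihood ratio between two sample sizes, only one of which ever occurs. Letting the sample size vary turns these weights into a conditional distribution. One can then use its quantiles instead of a ratio of two of its terms, which is what makes the bounds exact. The chain replaces $\binom mk$ by the product \eqref{cm}, which is what removes non-degeneracy. \qedstar
\end{remark}

\appendix

\section{The margin of the Clopper--Pearson bound}\label{app:binomial}

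Let $\delta<1/2$ and $a>\beps$. We show that $\bar p(k,m,\delta)\le k/m+a/\sqrt m$ for all $k$, once $m$ is large. Put $p=k/m+a/\sqrt m$; we may assume $p<1$. Then $B(k;m,p)$ is the probability that a binomial variable falls at least $a\sqrt m$ below its mean.

If $p(1-p)<\delta a^2$, this probability is less than $\delta$ by Chebyshev's inequality. Otherwise, the Berry--Esseen theorem and $p(1-p)\le1/4$ bound it by $1-\Phi(2a)+O(1/\sqrt m)$, uniformly in $k$, which is less than $\delta$ for large $m$. Since $B(k;m,\cdot)$ is non-increasing, $\bar p(k,m,\delta)\le p$.

\section{Randomization beyond the scale $\sqrt N$ is necessary}\label{app:necessary}

Let $\delta<1/2$, and let $\bM\le N$ tend to infinity in probability. Suppose that, for some $K>0$,
$$
\limsup_{N\to\infty}\Pr\{\bM\ge N-K\sqrt N\}=\theta>0 .
$$
This includes the usual choice $\bM=N$. We show that \eqref{const} fails for some $\epsilon>0$.

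Let $P$ be uniform on $[0,1]$, and let $n(t)$ count the training examples in $[0,t]$. The algorithm returns $h=1/2$ if $n(1/2)<N/2$, and $h=3/4$ otherwise. An example $z$ is appropriate if $z>h$, and the compression keeps the examples in $[0,h]$. Deleting other examples does not change $n(1/2)$, so the algorithm is based on preferent compression. Moreover, $\bR=\bh$ and $\bk=n(\bh)$.

For $a\in(\beps,\beps+1)$, the inequality $\bR\le\bk/\bM+a/\sqrt\bM$ fails on each of the disjoint events
\begin{align*}
E_1&=\{n(1/2)<\bM/2-a\sqrt\bM\},\\
E_2&=\{n(1/2)\ge N/2,\ \ n(3/4)<3\bM/4-a\sqrt\bM\}.
\end{align*}
By the central limit theorem, $\Pr(E_1)\to1-\Phi(2a)$. Given $\bM=m\ge N-K\sqrt N$, and for $N$ large, $E_2$ contains the event
$$
\{n(1/2)\ge m/2+K\sqrt m,\ \ n(3/4)<3m/4-(\beps+1)\sqrt m\}.
$$
The two normalized counts have a non-degenerate Gaussian limit, so the probability of this event tends to some $\beta>0$ that does not depend on $a$. The failure probability therefore has upper limit at least $1-\Phi(2a)+\theta\beta$, which exceeds $\delta$ when $a$ is close enough to $\beps$.

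\end{document}
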